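\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\tr}{tr}

\title{Tensor Completion under Low Rank and Total Variation: Statistical and Computational Rates from Localized HOSVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of an order-$n$ tensor that has both low Tucker rank and bounded total variation, from $m$ random entries with Gaussian noise. No incoherence or condition number is assumed. Up to logarithms, the minimax mean squared error is $m^{-1/2}$ for every $n\ge3$, however large the tensor is. We give a polynomial-time algorithm with error $m^{-11/26}$ for $n=3$ and $m^{-2/(n+1)}$ for $n\ge4$. It learns rank-one masks from squared residuals and runs HOSVD inside them. We prove matching lower bounds for low-degree polynomial estimators, including the dependence on the total variation and the noise level. At order three, the gap between the two rates closes when the noise level falls to $m^{-1/20}$.
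\end{abstract}

\section{Introduction}
Videos, spectral images and medical volumes are stored as tensors, often with most entries missing. Two assumptions are commonly used to fill them in. One is global: the tensor has low rank. The other is local: it has small total variation (TV), which allows sharp edges but few of them. Chao, Huang and Needell \cite{CHN20} combined the two by starting TV minimization from a weighted higher order singular value decomposition (HOSVD). They observed that the relation between the assumptions is poorly understood, and their error bounds use the rank only.

Each assumption alone has a serious limitation. For a $d\times\cdots\times d$ tensor of order $n$, low rank is useless with fewer than about $d$ samples, and known efficient methods need about $d^{n/2}$. Bounded TV gives an error independent of $d$, but it decays only like $m^{-1/n}$ in the number $m$ of samples.

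This paper determines what the two assumptions give together. Statistically, they remove both limitations. Computationally, a natural guess is to average over a grid with $k^n$ cells and apply a spectral method. The bias is $1/k$ and the spectral noise level is $k^{n/2}/m$, which suggests the rate $m^{-2/(n+2)}$. We show that this guess can be beaten at every order $n\ge3$. Bounded TV forces important fine detail to be sparse, low rank forces sparse detail to lie in a few product sets, and squared residuals often reveal those sets. The resulting exponents are $11/26$ at order three and $2/(n+1)$ at higher orders, and no low-degree polynomial estimator improves on them.

\section{Tensor Completion Problem}
\subsection{Preliminaries and Notations}
We write $[d]=\{1,\dots,d\}$, $\clip(v)=\max(-1,\min(1,v))$ and $\shrink(v,\lambda)=\mathrm{sign}(v)\max(|v|-\lambda,0)$. The order $n\ge3$ and the rank $r\ge1$ are fixed. Positive constants $c,C$ depend only on them. Let $\W=\boldsymbol w_1\otimes\cdots\otimes\boldsymbol w_n\in\mathbb R^{d_1\times\cdots\times d_n}$ be a rank-one weight tensor whose factors are strictly positive probability vectors.

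\begin{definition}[Total variation]
For $\T\in\mathbb R^{d_1\times\cdots\times d_n}$, let
\[
\|\T\|_{TV}=\sum_{j=1}^n\ \sum_{\boldsymbol i:\,i_j<d_j}\Big(\prod_{l\ne j}\boldsymbol w_l(i_l)\Big)\,|\T_{\boldsymbol i+\boldsymbol e_j}-\T_{\boldsymbol i}|.
\]
\end{definition}
For uniform weights and equal sides $d$, this is the usual anisotropic TV divided by $d^{n-1}$. It stays bounded when a piecewise smooth scene is recorded at increasing resolution. The isotropic TV differs by a factor of at most $\sqrt n$.

\begin{definition}[The joint class]
For $V\ge1$, $\K(V)$ is the set of tensors with $\|\T\|_\infty\le1$ and $\|\T\|_{TV}\le V$ whose $n$ unfoldings $\T_{(j)}$ all have rank at most $r$.
\end{definition}

It is convenient to view tensors as functions. Divide the $j$-th side of $[0,1]^n$ into consecutive intervals of lengths $\boldsymbol w_j(1),\boldsymbol w_j(2),\dots$, and let $f$ equal $\T_{\boldsymbol i}$ on the brick with index $\boldsymbol i$. For functions, $\|\cdot\|$ is the $L^2$ norm; for matrices, it is the spectral norm. A function has \emph{rank at most $r$} if it lies in $U_1\otimes\cdots\otimes U_n$ for some spaces $U_j\subset L^2[0,1]$ of dimension at most $r$.

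The \emph{cells at resolution $k$} are the $k^n$ grid cubes of side $1/k$, and $\Av_k$ averages a function over each cell. We identify a function $g$ that is constant on cells with a $k\times\cdots\times k$ array, so that $\|g\|^2=k^{-n}\|g\|_F^2$. A \emph{box} is a product $B=S_1\times\cdots\times S_n$ of subsets of $[k]$, identified with the union of its cells. Its \emph{slice} $B_{j,i}$ is obtained by replacing $S_j$ with $\{i\}$. Neither $\Av_k$ nor multiplication by $\one_B$ increases the rank.

\subsection{Problem Statement}
We draw $m\ge3$ indices $\boldsymbol i_s$ independently from $\W$ and observe $y_s=\T_{\boldsymbol i_s}+\xi_s$, with independent noise $\xi_s\sim\mathcal N(0,\sigma^2)$ and $0\le\sigma\le1$. The parameters $\W,r,V,\sigma$ are known. Choosing a uniform point $x_s$ in brick $\boldsymbol i_s$ gives $y_s=f(x_s)+\xi_s$, with $x_s$ uniform on $[0,1]^n$. We measure an estimator by
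\[
\Risk(\widehat\T)=\sup_{\T\in\K(V)}\E\sum_{\boldsymbol i}\W_{\boldsymbol i}(\widehat\T_{\boldsymbol i}-\T_{\boldsymbol i})^2,
\]
which is based on the weighted Frobenius error of \cite{CHN20}.

\begin{question}
How small can the risk be when low rank and bounded TV are used together?
\end{question}
\begin{question}
How much of this gain is available in polynomial time?
\end{question}

\section{Related Work}
Weighted HOSVD \cite{CHN20,CHN21} extends the debiased projection of \cite{FNPPW}. Under random sampling, its mean squared error bound is of order $d^{n-1}/m$ up to logarithms. Sum-of-squares and spectral methods \cite{BM,MS,XYZ} need about $d^{n/2}$ samples, and Barak and Moitra \cite{BM} related this barrier to random XOR problems. Li and Ng \cite{LN} go below it when a subspace is supplied as side information.

For TV alone, the minimax squared error in denoising and white noise regression is $m^{-1/n}$ up to logarithms \cite{SWT,ALM}. For completion by TV minimization from exact entries, Cai, Choi and Wei \cite{CCW} prove a bound which in our scaling is $(d^{n-1}/m)^{1/2}$ up to logarithms.

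Many algorithms use both assumptions, for example \cite{Ji,Ko}. The closest guarantees are the exact recovery theorem of Wang et al.\ \cite{WPQWM} and the noisy bounds of Cao et al.\ \cite{CCZLC}. They concern low tubal rank of the gradient tensors, and their sample sizes grow with the side lengths. Huang et al.\ \cite{HCYY} study tensor recovery with local smoothing for twice differentiable tensor fields. We know of no earlier determination of the statistical or computational rate for $\K(V)$.

Several of our tools are borrowed. Estimating a Gram matrix from pairs of distinct samples is the idea of \cite{MS,XYZ}, and correcting a residual with fresh samples goes back to \cite{Gross}. Selecting coordinates by their empirical energy comes from sparse PCA \cite{JL}. Thresholding multiscale differences is classical \cite{DJ,CDPX}. The lower bound at order three uses the cumulant inequality of Schramm and Wein \cite{SW}, and its hard instance combines the two kinds of planted structure studied in \cite{LZ}. The new ingredients are the recursive partition, the proof that each of its boxes can be either ignored or estimated, and the instance showing that this analysis is tight.

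\section{Localized HOSVD Algorithm}
Define
\begin{equation}\label{eq:rho}
\rho_1=\Big(\frac{V^n}{m^2}\Big)^{\frac1{n+1}},\qquad
\rho_2=\frac{V^{6/13}\sigma^{20/13}}{m^{11/26}},\qquad
\rho=\begin{cases}\rho_1+\rho_2,&n=3,\\ \rho_1,&n\ge4.\end{cases}
\end{equation}
Let $L=\lceil\log_2m\rceil$ and $\Lambda=C_0L^{C_0}$, where $C_0\ge16$ is a sufficiently large constant depending on $n,r$. The algorithm runs in rounds. Each round uses $n+3$ fresh batches of $b=\lfloor m/((n+3)L)\rfloor$ samples. It starts from a function $Z$ of rank at most $r$ and a bound $\eps$ on $\|f-Z\|^2$, and aims to halve this bound. Within a round we put
\[
\eta=\eps/\Lambda,\qquad \tau_k=\eta k/V,\qquad X=\clip(Z),\qquad z_s=y_s-X(x_s),
\]
and we let $K$ be the power of two in $[V/\eta,2V/\eta)$. The next two steps are performed at each resolution $k=1,2,4,\dots,K$.

\subsection{Locating the Residual}\label{sec:split}
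We build a tree. A node consists of a box $B$, a set $J\subseteq[n]$ of \emph{settled} modes, and weights $\omega_j\ge1$ for $j\in J$. The root is $[k]^n$ with $J=\emptyset$. At a node, put
\begin{equation}\label{eq:theta}
\omega_J=\prod_{j\in J}\omega_j,\qquad
\theta=\max\Big\{1,\ \frac{\Lambda\sigma^2}{\eps}\sqrt{\frac{k}{m\,\omega_J}}\Big\}.
\end{equation}
For $j\notin J$ and $i\in S_j$, use batch number $|J|+1$ to compute
\[
\widehat h_j(i)=k\int_{B_{j,i}}(Z-X)^2+\frac kb\sum_s(z_s^2-\sigma^2)\one\{x_s\in B_{j,i}\}.
\]
Call $i$ \emph{light} if $\widehat h_j(i)\le\theta\eps$. Divide the other indices into the groups
\[
\{i:\ \omega\eps<\widehat h_j(i)\le2\omega\eps\},\qquad \omega=\theta,2\theta,4\theta,\dots
\]
Each group in each mode $j\notin J$ gives a child. In that child, $S_j$ is replaced by the group, $S_l$ is replaced by its light part for every unsettled $l<j$, and $j$ becomes settled with $\omega_j=\omega$.

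What remains of $B$ is the box that is light in every unsettled mode. It is a \emph{leaf}. It keeps the $J$ and $\theta$ of the node, and we set $\omega_j=\theta$ for $j\notin J$. If $J=[n]$, the leaf is $B$ itself. Empty boxes are discarded. The leaves partition $[k]^n$. A leaf is \emph{quiet} if
\begin{equation}\label{eq:quiet}
(8\Lambda)^n\,\eps\,\omega_1\cdots\omega_n\le\tau_k^2,
\end{equation}
and \emph{active} otherwise.

\subsection{HOSVD on a Box}\label{sec:box}
Let $B$ be an active leaf, and let $\boldsymbol e_{c(x)}$ be the array with a single $1$ at the cell containing $x$. The last three batches give three independent copies $Y,Y',Y''$ of
\[
\one_B\cdot\Big(\Av_kX+\frac{k^n}{b}\sum_sz_s\,\boldsymbol e_{c(x_s)}\Big).
\]
Let $P_j$ project onto the eigenvectors of $Y_{(j)}Y_{(j)}'^{\,T}+Y'_{(j)}Y_{(j)}^T$ with the $\min(r,k)$ largest eigenvalues. Define $F_k=Y''\times_1P_1\cdots\times_nP_n$ on $B$. On quiet leaves, define $F_k=\Av_kZ$.

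\subsection{Combining the Resolutions}
The TV assumption enters through shrinkage of the differences between consecutive resolutions. Algorithm~\ref{alg} gives the whole procedure.

\begin{algorithm}[h]
\caption{Tensor completion by localized HOSVD}\label{alg}
$Z\gets0$, $\eps\gets1$\;
\While{$\eps\ge\Lambda^3\rho$}{
Take $n+3$ fresh batches and compute $F_1,F_2,F_4,\dots,F_K$ as in Sections \ref{sec:split} and \ref{sec:box}\;
$F\gets F_1+\sum_{k=2,4,\dots,K}\shrink(F_k-F_{k/2},\,2\tau_k)$\;
$Z\gets$ the HOSVD of $F$ truncated to rank $r$ in every mode, $\ \eps\gets\eps/2$\;
}
\KwOut{$\widehat\T_{\boldsymbol i}=\clip(\text{average of }Z\text{ over brick }\boldsymbol i)$}
\end{algorithm}

\section{Main Results}
The upper bounds hold for all side lengths and all $\W$. The lower bounds are stated on \emph{fine grids}: $\W$ is uniform and all sides equal a power of two $d\ge m$. The first theorem answers Question 1.

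\begin{theorem}[Statistical rate]\label{thm:stat}
Some estimator has risk at most $C\sqrt{V/m}\,\log m$. On a fine grid, every estimator has risk at least $c\min\{1,\sqrt{V/m}\}$.
\end{theorem}

That estimator searches an exponentially large set. The next two theorems address Question 2 and are our main contribution.

\begin{theorem}[Polynomial-time rate]\label{thm:alg}
For all $V\ge1$ and $\sigma\in[0,1]$, Algorithm~\ref{alg} satisfies
\[
\Risk(\widehat\T)\le C(\log m)^C\min\{1,\rho\},
\]
with $\rho$ as in \eqref{eq:rho}. It returns $\widehat\T$, as a clipped Tucker decomposition, in time polynomial in $m+d_1+\cdots+d_n$.
\end{theorem}

An estimator has \emph{degree at most $D$} if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_m$. The coefficients may depend arbitrarily on the sampled indices. Polylogarithmic degree is a standard proxy for polynomial time \cite{SW}.

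\begin{theorem}[Matching low-degree bound]\label{thm:low}
For all $V\ge1$, $\sigma\in[0,1]$ and $D\ge1$, every estimator of degree at most $D$ on a fine grid satisfies
\[
\Risk(\widehat\T)\ge c\,(D+1)^{-6n}\min\{1,\rho\}.
\]
\end{theorem}

Improving Theorem~\ref{thm:alg} by a power of $m$ therefore requires a degree that is itself a power of $m$. Table~\ref{tab} lists the exponents. For $n=3$ and fixed $V$, the ratio $\rho_2/\rho_1$ has order $(m\sigma^{20})^{1/13}$. Hence Algorithm~\ref{alg} is minimax optimal up to logarithms when $\sigma\le m^{-1/20}$, and a low-degree gap opens above this noise level.

\begin{table}[h]
\centering
\caption{Exponent $\alpha$ in the mean squared error $m^{-\alpha}$, for fixed $V$ and fixed $\sigma>0$}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
 & $n=3$ & $n=4$ & $n\ge5$\\\hline
TV alone \cite{SWT,ALM} & $1/3$ & $1/4$ & $1/n$\\\hline
TV and low rank, efficient (Theorems \ref{thm:alg} and \ref{thm:low}) & $11/26$ & $2/5$ & $2/(n+1)$\\\hline
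TV and low rank, minimax (Theorem \ref{thm:stat}) & $1/2$ & $1/2$ & $1/2$\\\hline
\end{tabular}
\end{table}

For $n\ge4$, a standard conjecture extends the optimality of the exponent to all efficient algorithms. In \emph{noisy $n$-XOR}, the unknowns are uniform signs $u_j(i)$ with $j\in[n]$ and $i\in[\ell]$. A sample is a uniform $\boldsymbol i\in[\ell]^n$ together with the label $\prod_ju_j(i_j)$, flipped with probability $1/4$. The conjecture is that, for every $\gamma>0$, no randomized polynomial-time algorithm given $\ell^{n/2-\gamma}$ samples predicts the unflipped label at a fresh index with probability $0.9$ for all large $\ell$.

\begin{proposition}\label{prop:xor}
Assume this conjecture, and let $V=\sigma=1$ and $\gamma>0$. Then no estimator running in time polynomial in $m$ and $d$ has risk $O(m^{-2/(n+1)-\gamma})$ on fine grids.
\end{proposition}

\section{Discussion}
The exponent $11/26$ comes from three constraints. Consider a rank-one pattern of random signs at resolution $k$, with amplitude $a$, supported on a fraction $\delta$ of the indices in each of three modes. For $V=\sigma=1$, it uses up the TV budget when $a\delta^3k=1$. Its signs are just hidden from spectral methods when $ma^2\delta^3=k^{3/2}$. Its support is just hidden from slice energies when $ma^4\delta^4=k$. These equations give $k=m^{5/13}$, $\delta=m^{-3/26}$ and $a=m^{-1/26}$, so the lost energy is $a^2\delta^3=m^{-11/26}$. Theorem~\ref{thm:alg} shows that no mixture of scales and shapes is harder.

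Unlike \cite{CHN20}, we sample at random, and this is necessary for a bound independent of $d$. Let $\Omega$ be a fixed pattern of size $m$ with coordinate projections $\Omega_j$. The all-ones tensor and $\one_{\Omega_1}\otimes\cdots\otimes\one_{\Omega_n}$ agree on $\Omega$. For uniform weights and large $d$, both lie in $\K(1)$, yet they differ in almost every entry.

Theorem~\ref{thm:low} is unconditional, but it covers a restricted class of estimators, and we do not claim that Algorithm~\ref{alg} belongs to that class. At $\sigma=0$ it is weak evidence of hardness, since Gaussian elimination solves exact parity equations. We have not derived the exponent $11/26$ from a standard hardness conjecture, nor optimized the logarithms or the dependence on $r$.

\appendices
\section{Proof of Theorem \ref{thm:stat}}
The operator $\Av_k$ is a product of $n$ commuting one-dimensional averages, each a contraction in $L^1$. In one dimension, the $L^1$ error of averaging is at most the variation divided by $k$. Telescoping over the modes gives, for $\T\in\K(V)$,
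\begin{equation}\label{eq:bias}
\|f-\Av_kf\|_1\le V/k,\qquad \|f-\Av_kf\|^2\le2V/k.
\end{equation}
By Jensen's inequality, averaging an estimate $\widehat f$ over the bricks gives weighted squared error at most $\|\widehat f-f\|^2$. We may assume $V\le m$.

\emph{Upper bound.} Let $k=\lceil\sqrt{Vm}\rceil$, and consider the arrays on $[k]^n$ with rank at most $r$ and entries in $[-1,1]$. Their Tucker decompositions have at most $r^n+nrk$ parameters, each bounded by $k^{n/2}$. So this set contains a $1/m$-net $\mathcal G$ in the supremum norm with $\log|\mathcal G|\le Ck\log m$.

Let $\widehat f$ be the least squares estimator over $\mathcal G$, and put $\mathcal L(g)=\sum_s[(y_s-g(x_s))^2-\xi_s^2]$. Integrating out the noise and using $|g-f|\le2$ gives
\[
\E e^{-\mathcal L(g)/4}\le\Big(\int e^{-(g-f)^2/8}\Big)^m\le e^{-m\|g-f\|^2/16}.
\]
Summing over $\mathcal G$ and applying Jensen's inequality yields
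\[
\frac m{16}\E\|\widehat f-f\|^2\le\log|\mathcal G|+\frac14\E\mathcal L(\widehat f)\le\log|\mathcal G|+\frac m4\min_{g\in\mathcal G}\|g-f\|^2.
\]
Now use \eqref{eq:bias}.

\emph{Lower bound.} Round $\sqrt{Vm}$ and $\sqrt{V/m}$ up to integer powers of two, called $k$ and $\mu$. Let $f(x)=\frac19u(x_1)\one\{x_2\le\mu\}$, where $u$ takes independent uniform signs on the $k$ grid intervals. This is a rank-one tensor on the fine grid, with TV at most $(2k\mu+1)/9\le V$. Each sign governs a region of volume $\mu/k\le2/m$. With probability at least $(1-2/m)^m\ge1/27$, this region contains no sample, and the sign is then independent of the data. The risk is therefore at least $c\mu$. \qed

\section{Proof of Theorem \ref{thm:alg}}
If $\Lambda^3\rho>1$, the output is zero and the bound holds. Otherwise $\rho_1\le1$, so $\rho_1\ge\sqrt{V/m}$. Thus there are at most $L$ rounds, and $m\ge C_0^6$ is large. In this appendix, $\lesssim$ hides a factor $CL^C$ that \emph{does not depend on $\Lambda$}. In particular $m\lesssim b$.

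We condition on the event that $|\xi_s|\le\sigma L$ for all $s$, whose probability is at least $1-1/m$. The noise variables remain independent and symmetric. Their variance lies in $[\sigma^2-1/m,\sigma^2]$, their fourth moment is at most $3\sigma^4$, and $|z_s|\lesssim1$.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} in the following form. If $M_s$ are independent matrices with sides at most $m^2$ and $\|M_s\|\le R$, then with probability at least $1-m^{-5}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_s(M_s-\E M_s)\Big\|^2\lesssim\Big\|\sum_s\E M_sM_s^T\Big\|+\Big\|\sum_s\E M_s^TM_s\Big\|+R^2 .
\end{equation}
It is applied fewer than $m^4$ times, each time conditionally on batches other than the one being summed. We work on the event that all these applications succeed.

Fix a round with $\|f-Z\|^2\le\eps$ and $\Lambda^3\rho\le\eps\le1$, and fix a resolution $k\le K\le2\Lambda V/\eps$. Put $N=k^n$. Then $k/m\le2\Lambda\rho_1^2/\eps$ and $N/m^2\le(2\Lambda)^n\rho_1^{n+1}/\eps^n$, so
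\begin{equation}\label{eq:basic}
k/m\le\eps/\Lambda^2,\qquad N/m^2\le\eps/\Lambda^2 .
\end{equation}
Let $Q=(f-X)^2+(Z-X)^2$. Since $|f|\le1$, we have $(f-X)(Z-X)\le0$, and hence $Q\le(f-Z)^2\le2Q$. Define the slice energies $h_j(B,i)=k\int_{B_{j,i}}Q$. They satisfy $\sum_ih_j(B,i)\le k\eps$, and they can only decrease when $B$ shrinks.

\begin{lemma}[The partition]\label{lem:part}
The number of leaves is $\lesssim1$, and every leaf satisfies
\begin{equation}\label{eq:leaf}
h_j(B,i)\le4\omega_j\eps\quad(j\in[n],\ i\in S_j),\qquad |S_j|/k\le2/\omega_j\quad(j\in J).
\end{equation}
\end{lemma}
\begin{proof}
We show by induction that both inequalities hold for the settled modes of every node. Consider a node, a mode $j\notin J$ and an index $i\in S_j$. Write $h=h_j(B,i)$ and $\widehat h=\widehat h_j(i)$. The node is independent of the batch used for $\widehat h$. By induction, $B_{j,i}$ has volume at most $2^n/(k\omega_J)$. The bias of $\widehat h$ is at most $1/m$, and
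\[
\E[(z_s^2-\sigma^2)^2\mid x_s]\le C\big(\sigma^4+(f-X)^2(x_s)\big).
\]
The scalar case of \eqref{eq:bern} gives
\[
|\widehat h-h|\lesssim\sigma^2\sqrt{\frac{k}{m\omega_J}}+\sqrt{\frac{kh}{m}}+\frac km
\le\frac{\theta\eps+\sqrt{\eps h}+\eps}{\Lambda}.
\]
For large $C_0$, this implies $|\widehat h-h|\le(h+\theta\eps)/4$.

A light index therefore has $h\le5\theta\eps/3$. An index in the group with weight $\omega$ has $3\omega\eps/5\le h\le4\omega\eps$, so the group has at most $2k/\omega$ members. This proves the induction step and \eqref{eq:leaf}. A nonempty group has $\omega\le2k\le2m$. So each node has at most $n(L+2)$ children, and the depth is at most $n$.
\end{proof}

\begin{lemma}[Quiet leaves can be ignored]\label{lem:quiet}
On a quiet leaf $B$, the function $G=\one_B\Av_k(f-Z)$ can be written as $G'+G''$, with $\|G'\|_\infty\le\tau_k$ and $\|G''\|^2\le2nr\eta$.
\end{lemma}
\begin{proof}
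The function $G$ has rank at most $2r$, and $\|G\|^2\le\eps$. For each mode, take the singular value decomposition $G=\sum_ps_{jp}\phi_{jp}(x_j)\psi_{jp}(x_{-j})$ in $L^2$. By Jensen's inequality, $(f-Z)^2\le2Q$ and \eqref{eq:leaf},
\[
\sum_ps_{jp}^2\phi_{jp}(x_j)^2=\int G^2\,dx_{-j}\le8\omega_j\eps .
\]
Let $U_j$ be the span of the $\phi_{jp}$ with $s_{jp}^2\ge\eta$, and let $G'$ be the projection of $G$ onto $U_1\otimes\cdots\otimes U_n$. Each mode discards energy at most $2r\eta$, so $\|G-G'\|^2\le2nr\eta$. By Cauchy--Schwarz and \eqref{eq:quiet},
\[
G'(x)^2\le\|G'\|^2\prod_{j=1}^n\ \sum_{p:\,s_{jp}^2\ge\eta}\phi_{jp}(x_j)^2\le\eps\prod_{j=1}^n(8\Lambda\omega_j)\le\tau_k^2.\qedhere
\]
\end{proof}

The next lemma is where the rate $\rho$ comes from.

\begin{lemma}[Active leaves carry little noise]\label{lem:active}
Every active leaf satisfies $\sigma^4N/\omega_J\le m^2\eta^2$.
\end{lemma}
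\begin{proof}
Suppose instead that
\begin{equation}\label{eq:contra}
1\le\omega_J<\frac{\Lambda^2\sigma^4k^n}{m^2\eps^2}.
\end{equation}
Put $\Phi=\omega_J\theta^nV^2/(\eps k^2)$. Since $\omega_1\cdots\omega_n\le\omega_J\theta^n$, the leaf is quiet if $\Phi\le8^{-n}\Lambda^{-n-2}$. We verify this inequality.

If $\theta=1$, then \eqref{eq:contra} and $k\le2\Lambda V/\eps$ give
\[
\Phi\le\frac{\Lambda^2V^2k^{n-2}}{m^2\eps^3}\le(2\Lambda)^n(\rho_1/\eps)^{n+1}.
\]
If $\theta>1$, then \eqref{eq:theta} and $\omega_J^{1-n/2}\le1$ give
\[
\Phi\le\frac{\Lambda^n\sigma^{2n}V^2k^{n/2-2}}{m^{n/2}\eps^{n+1}}.
\]
For $n\ge4$ we use $k\le m$ and obtain $\Phi\le\Lambda^n(\rho_1/\eps)^{n+1}$. For $n=3$ the power of $k$ is negative. Here \eqref{eq:contra} gives $k^{-1/2}\le(\Lambda\sigma^2/(m\eps))^{1/3}$, so
\[
\Phi\le\frac{\Lambda^{10/3}\sigma^{20/3}V^2}{m^{11/6}\eps^{13/3}}=\Lambda^{10/3}(\rho_2/\eps)^{13/3}.
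\]
Since $\rho/\eps\le\Lambda^{-3}$ and $\Lambda\ge16$, each of these bounds is at most $8^{-n}\Lambda^{-n-2}$. The leaf is then quiet, a contradiction.
\end{proof}

\begin{lemma}[Active leaves can be estimated]\label{lem:hosvd}
Every active leaf satisfies $\|\one_B(F_k-\Av_kf)\|^2\lesssim\eta$.
\end{lemma}
\begin{proof}
The array $A=\one_B\Av_kf$ has rank at most $r$ and is the mean of $Y,Y',Y''$. Write $E,E',E''$ for their deviations from $A$. For a cell $c\in B$ let $q_c=\E[z_s^2\mid x_s\in c]$, and let $q_c=0$ otherwise. Then $q\le\sigma^2\one_B+v$ entrywise, where $v=\one_B\Av_k((f-X)^2)$. In particular $q_c\le5$ and $\sum_cv_c\le N\eps$.

Fix a mode $j$ and unfold all arrays along it, with rows $i$ and columns $p$. Let $\Sigma$ be the diagonal matrix with $\Sigma_{pp}=\sum_iq_{ip}\le5k$, and let $\Delta=\max_i\sum_pq_{ip}\Sigma_{pp}$.

\emph{Step 1: $\Delta\lesssim m^2\eta^2$.} By \eqref{eq:leaf}, $B$ has at most $2^nN/\omega_J$ cells, and $\sum_pv_{ip}\le4N\omega_j\eps/k$. Using $\Sigma_{pp}\le\sigma^2|S_j|+\sum_iv_{ip}$, we get
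\[
\Delta\le\frac{2^n\sigma^4N}{\omega_J}+4\sigma^2N\frac{|S_j|}{k}\omega_j\eps+5N\eps.
\]
If $j\in J$ or $\theta=1$, the middle term is at most $8N\eps$. Otherwise it is at most
\[
4\sigma^4N\Lambda\sqrt{\frac{k}{m\omega_J}}\le2\sigma^4N\Big(\frac1{\omega_J}+\frac{\Lambda^2k}{m}\Big)\le\frac{2\sigma^4N}{\omega_J}+2N\eps.
\]
The claim follows from Lemma~\ref{lem:active} and from $N\eps\le m^2\eta^2$, which holds by \eqref{eq:basic}.

\emph{Step 2: noise bounds.} Let $H$ be a fixed matrix with rows $H_p$, and let $\Psi$ be a fixed linear map on arrays. Apply \eqref{eq:bern} to $EH$ and to the vectorization of $\Psi E$:
\begin{align}
\|EH\|^2&\lesssim\frac Nm\Big(\max_i\sum_pq_{ip}\|H_p\|^2+\|\Sigma^{1/2}H\|^2\Big)+\frac{N^2}{m^2}\max_p\|H_p\|^2,\label{eq:op}\\
\|\Psi E\|_F^2&\lesssim\frac Nm\sum_cq_c\|\Psi\boldsymbol e_c\|_F^2+\frac{N^2}{m^2}\max_c\|\Psi\boldsymbol e_c\|_F^2.\label{eq:fro}
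\end{align}
The same bounds hold for $E'$ and $E''$. Below we use $k\le m\eta$ and $N\le m^2\eta$ repeatedly.

Let $U$ be an orthonormal basis of the row space of $A$. Taking $H=U$, $H=\boldsymbol e_p$ and $H=\Sigma^{1/2}$ in \eqref{eq:op} gives
\[
\|(E+E')U\|^2\lesssim N\eta,\qquad \max_p\|E'\boldsymbol e_p\|^2\lesssim N\eta,\qquad
\|E'\Sigma^{1/2}\|^2\lesssim\frac Nm\Big(\Delta+k^2+\frac{Nk}m\Big)\lesssim Nm\eta^2 .
\]
For each $i$, let $\Psi$ multiply column $p$ by $q_{ip}^{1/2}$. Then \eqref{eq:fro} gives
\[
\max_i\sum_pq_{ip}\|E'\boldsymbol e_p\|^2\lesssim\frac Nm\Big(\Delta+\frac Nm\Big)\lesssim Nm\eta^2.
\]
Now condition on $E'$ and take $H=E'^T$ in \eqref{eq:op}. The last three bounds yield $\|EE'^T\|\lesssim N\eta$.

\emph{Step 3: the subspaces.} Let $P^*$ be an orthogonal projection of rank $\min(r,k)$ with $P^*A=A$, and put $u=\|(I-P_j)A\|_F$. The choice of $P_j$ gives $\tr((P_j-P^*)YY'^T)\ge0$. Expanding $YY'^T=(A+E)(A+E')^T$ and using $A=AUU^T$, we find
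\[
u^2\le\langle(P_j-I)A,\,E+E'\rangle+2r\|EE'^T\|\le u\sqrt r\,\|(E+E')U\|+2r\|EE'^T\|.
\]
Hence $u^2\lesssim N\eta$.

Let $\Pi=P_1\otimes\cdots\otimes P_n$. Summing over the modes gives $\|A-\Pi A\|_F^2\lesssim N\eta$. The projection $\Pi$ is independent of $E''$ and has rank at most $r^n$. So \eqref{eq:fro} gives $\|\Pi E''\|_F^2\lesssim N/m+N^2/m^2\lesssim N\eta$. Dividing by $N$ proves the lemma.
\end{proof}

\emph{Completing the round.} Restrict the decompositions of Lemma~\ref{lem:quiet} to their leaves. Together with Lemmas~\ref{lem:part} and \ref{lem:hosvd}, this gives
\[
F_k=\Av_kf+G_k'+G_k'',\qquad\|G_k'\|_\infty\le\tau_k,\qquad\|G_k''\|^2\lesssim\eta .
\]
For $k\ge2$, put $D_k=\Av_kf-\Av_{k/2}f=\Av_k(f-\Av_{k/2}f)$. By \eqref{eq:bias}, $\|D_k\|_1\le2V/k$.

If $|g'|\le\lambda$, then $\shrink(t+g',\lambda)$ lies between $0$ and $t$, and is within $2\lambda$ of $t$. Since shrinkage is $1$-Lipschitz,
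\[
|\shrink(t+g'+g'',\lambda)-t|\le|g''|+\sqrt{2\lambda|t|}.
\]
Taking $\lambda=2\tau_k$, we obtain
\[
\|\shrink(F_k-F_{k/2},2\tau_k)-D_k\|^2\lesssim\eta+\tau_kV/k=2\eta.
\]
Also $\|F_1-\Av_1f\|^2\lesssim\eta$, because $\tau_1\le\eta\le1$. There are at most $L+1$ resolutions, so $\|F-\Av_Kf\|^2\lesssim\eta$.

Truncated HOSVD is within a factor $\sqrt n$ of the best approximation of rank $r$ \cite{DDV}, and $\Av_Kf$ has rank at most $r$. Moreover, $\|f-\Av_Kf\|^2\le2\eta$ by \eqref{eq:bias}. So the new $Z$ satisfies $\|f-Z\|^2\lesssim\eps/\Lambda$, which is at most $\eps/2$ for large $C_0$.

Initially $\|f\|^2\le1$. By induction, the final squared error is at most $\Lambda^3\rho$ with probability at least $1-2/m$. Clipping bounds it by $4$ in all cases, so the risk is at most $\Lambda^3\rho+8/m$.

Finally, \eqref{eq:basic} holds whatever the data are. So every array has at most $m^2$ entries and every partition has at most $m^2$ leaves. Averaging over bricks acts separately on the Tucker factors. This gives the running time. \qed

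\section{Proofs of Theorem \ref{thm:low} and Proposition \ref{prop:xor}}
We bound the risk from below by the average error under a prior supported on $\K(V)$, at an independent uniform point $x_0$. Both priors have the form $f=a\,u_1\otimes\cdots\otimes u_n$ with $u_j\in\{0,\pm1\}^k$, where $k\le d$ is a power of two.

\subsection{The Term $\rho_1$}
Let $M=3m(D+1)^{2n}$. If $M>m^{n/2}$, then $m^{-1/2}\ge(D+1)^{-2n}/3$, and Theorem~\ref{thm:stat} already implies Theorem~\ref{thm:low}. So assume $M\le m^{n/2}$. Averaging an estimator over the noise increases neither its degree nor its risk, so we may take $\sigma=0$.

Let $\mu_0=\min\{1,(V^n/M^2)^{1/(n+1)}\}\ge1/M$. Round $(\mu_0M^2)^{1/n}\le m$ up to a power of two $k$. Put $\ell=\lfloor\mu_0^{1/n}k\rfloor\ge1$ and $\mu=(\ell/k)^n$. Then
\[
2^{-n}\mu_0\le\mu\le\mu_0,\qquad\mu k\le2V,\qquad M\ell^{n/2}\le k^n .
\]
Let $u_j(i)$ be independent uniform signs for $i\le\ell$, and zero for $i>\ell$. With $a=1/(4n)$, the TV is at most $2na\mu k\le V$. The support of $f$ is a corner cube of volume $\mu$.

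Fix $x_0$ in this cube. Call a set of samples a \emph{cover} if they lie in the cube and, together with $x_0$, use each cell index of each mode an even number of times. A cover of size $t$ uses at most $(t+1)/2$ indices per mode, one of which is fixed by $x_0$. So the probability that a cover of size at most $D$ exists is at most
\[
\sum_{t=1}^Dm^t\Big((t+1)^{t+1}\ell^{t/2}k^{-t}\Big)^n\le\sum_{t\ge1}\Big(\frac{M\ell^{n/2}}{3k^n}\Big)^t\le\frac12 .
\]
If there is none, then under the prior $f(x_0)$ is orthogonal to every monomial of degree at most $D$ in the observations. The expected squared error at $x_0$ is then at least $a^2$. Thus the risk is at least $a^2\mu/2\ge c(D+1)^{-4}\min\{1,\rho_1\}$.

\subsection{The Term $\rho_2$}
It remains to treat $n=3$ when $\rho_2>\rho_1$, that is, when $m\sigma^{20}>V^{15/4}$. Then $\beta=V/\sigma$ satisfies $1\le\beta^8\le m^3$. Set
\[
k_0=\beta^{4/13}m^{5/13}\le\sqrt m,\qquad\delta_0=\beta^{4/13}m^{-3/26}\le1,\qquad a_0=\sigma\beta^{-3/13}m^{-1/26}\le\sigma .
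\]
Round $k_0$ and $\delta_0$ up to integer powers of two, called $k$ and $\delta$. Direct substitution gives
\begin{equation}\label{eq:par}
k\delta^2\ge1,\quad a_0\delta^3k\le16V,\quad a_0^2\delta^3\ge\rho_2,\quad
\frac{a_0^2\delta^3}{\sigma^2k^{3/2}}\le\frac{16}m,\quad\frac{a_0^4\delta^4}{\sigma^4k}\le\frac{16}m .
\end{equation}

In each mode, divide $[k]$ into $k\delta$ \emph{blocks} of $1/\delta$ indices. Independently in each block, choose one index uniformly and give $u_j$ a uniform sign there. All other entries of $u_j$ are zero. Let $a=\zeta a_0$ with $\zeta=(D+1)^{-8}/100$. Then the TV is at most $6a\delta^3k\le V$, and $\E f(x_0)^2=a^2\delta^3$.

Fix the points $x_0,\dots,x_m$. For $\alpha\in\mathbb N^m$, let $\kappa_\alpha$ be the joint cumulant of $f(x_0)$ and of $\alpha_s$ copies of $f(x_s)/\sigma$ for each $s$. The inequality of Schramm and Wein for the additive Gaussian model \cite[Theorem 2.2]{SW} says that every polynomial $g$ of degree at most $D$ satisfies
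\begin{equation}\label{eq:sw}
\E\big(g(y)-f(x_0)\big)^2\ge\E f(x_0)^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha! .
\end{equation}
We have $\kappa_0=0$. Fix $\alpha\ne0$ and put $p=|\alpha|+1$. Suppose that $\alpha$ has $t_1$ odd entries and $t_2$ nonzero even entries, and put $t=t_1+t_2$. View $x_0$ and the $t$ selected points as edges of a hypergraph, each joining its three blocks. We count $x_0$ as an odd edge. Let $q$ be the number of blocks used and let $v\ge q$ be the number of cell indices used, both summed over the modes.

\emph{When the cumulant is nonzero.} If $\kappa_\alpha\ne0$, the hypergraph is connected, since the blocks are independent. Also, each block lies in an even number of odd edges, since changing the sign in one block preserves the prior. The odd edges therefore cover at most $3(t_1+1)/2$ blocks. By connectivity, the even edges can be added one at a time so that each brings at most two new blocks. Hence
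\begin{equation}\label{eq:q}
q\le\tfrac32(t_1+1)+2t_2 .
\end{equation}

\emph{Size of the cumulant.} Any $v'$ distinct indices are all chosen with probability at most $\delta^{v'}$. In the formula for a cumulant as a sum over partitions of products of moments, each of the $v$ indices occurs in at least one moment of each product. The absolute values of the coefficients sum to at most $p^p$. Since $a_0\le\sigma$ and $|\alpha|\ge t_1+2t_2$,
\[
|\kappa_\alpha|\le p^p\zeta^pa_0(a_0/\sigma)^{t_1+2t_2}\delta^v .
\]

\emph{Averaging over the points.} There are at most $p^{6p}$ ways to specify which of the $t+1$ points share a block, and which share an index, in each mode. A specification with $q$ blocks and $v$ indices has probability at most $(k\delta)^q\delta^{-v}k^{-3(t+1)}$. We have $(k\delta)^q\delta^{v}\le(k\delta^2)^q$ and $k\delta^2\ge1$. So \eqref{eq:q} and \eqref{eq:par} give
\[
\E\kappa_\alpha^2\le p^{8p}\zeta^{2p}\,\frac{a_0^2\delta^3}{k^{3/2}}
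\Big(\frac{a_0^2\delta^3}{\sigma^2k^{3/2}}\Big)^{t_1}\Big(\frac{a_0^4\delta^4}{\sigma^4k}\Big)^{t_2}
\le p^{8p}\zeta^{2p}a_0^2\delta^3\Big(\frac{16}m\Big)^t .
\]
For given $p$ and $t$, there are at most $m^t\binom{p-2}{t-1}$ choices of $\alpha$. Therefore
\[
\sum_{|\alpha|\le D}\E\kappa_\alpha^2\le a_0^2\delta^3\sum_{p\ge2}\big(32(D+1)^8\zeta^2\big)^p\le\tfrac12\zeta^2a_0^2\delta^3 .
\]
By \eqref{eq:sw}, the risk is at least $\frac12\zeta^2a_0^2\delta^3\ge c(D+1)^{-16}\rho_2$. This completes the proof of Theorem~\ref{thm:low}. \qed

\subsection{The Reduction from Noisy XOR}
We follow the connection between completion and XOR made in \cite{BM}. Given $\ell$, round $\ell^{n/(n-1)}$ up to a power of two $k$. Then $\mu=(\ell/k)^n$ satisfies $2^{1-n}\le\mu k\le1$. Take $m=\lceil k^{(n+1)/2-\gamma'}\rceil$ for a small $\gamma'>0$, and round $m$ up to a power of two $d$. Place the unknown signs in the corner cube as above, with amplitude $a=1/\log m$. For large $\ell$, this tensor lies in $\K(1)$.

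We simulate each observation. With probability $1-\mu$, output a uniform point outside the cube together with pure noise. Otherwise take an XOR sample, choose a uniform point in its cell, and draw $g\sim\mathcal N(a,1)$. Multiply the label by $|g|$ and by a fresh random sign with conditional mean $2\tanh(a|g|)$. This mean is at most $1$ except with probability $o(1/m)$. Since $\E[\mathrm{sign}(g)\mid|g|]=\tanh(a|g|)$, the simulated data are within statistical distance $o(1)$ of our model.

With probability $1-o(1)$, the simulation uses at most $2m\mu\le\ell^{n/2-\gamma'}$ XOR samples. If $\gamma'$ is small enough, then $m^{-2/(n+1)-\gamma}=o(a^2\mu)$. So an estimator with this risk has the correct sign at a uniform entry of the cube with probability $1-o(1)$. This contradicts the conjecture. \qed

\begin{thebibliography}{99}
\bibitem{CHN20} Z. Chao, L. Huang and D. Needell. Tensor completion through total variation with initialization from weighted HOSVD. arXiv:2003.09062, 2020.
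\bibitem{CHN21} Z. Chao, L. Huang and D. Needell. HOSVD-based algorithm for weighted tensor completion. arXiv:2003.08537, 2020.
\bibitem{FNPPW} S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986, 2019.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521, 2015.
\bibitem{MS} A. Montanari and N. Sun. Spectral algorithms for tensor completion. arXiv:1612.07866, 2016.
\bibitem{XYZ} D. Xia, M. Yuan and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. arXiv:1711.04934, 2017.
\bibitem{LN} J. Li and M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501, 2026.
\bibitem{SWT} V. Sadhanala, Y.-X. Wang and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. \emph{NeurIPS}, 2016.
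\bibitem{ALM} M. del \'Alamo, H. Li and A. Munk. Frame-constrained total variation regularization for white noise regression. \emph{Ann. Statist.} 49, 2021.
\bibitem{CCW} J.-F. Cai, J. K. Choi and K. Wei. Approximation theory of total variation minimization for data completion. arXiv:2207.07473, 2022.
\bibitem{Ji} T.-Y. Ji, T.-Z. Huang, X.-L. Zhao, T.-H. Ma and G. Liu. Tensor completion using total variation and low-rank matrix factorization. \emph{Inform. Sci.} 326, 2016.
\bibitem{Ko} C.-Y. Ko, K. Batselier, W. Yu and N. Wong. Fast and accurate tensor completion with total variation regularized tensor trains. arXiv:1804.06128, 2018.
\bibitem{WPQWM} H. Wang, J. Peng, W. Qin, J. Wang and D. Meng. Guaranteed tensor recovery fused low-rankness and smoothness. arXiv:2302.02155, 2023.
\bibitem{CCZLC} W. Cao, Y. Chen, Q. Zhao, J. Li and A. Cichocki. Exponential-family tensor completion via nonconvex dual total-variation regularization. arXiv:2606.30958, 2026.
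\bibitem{HCYY} Z. Huang, Z. Chen, F. Yao and Y. Yang. Tensor recovery with heterogeneous mode structures. arXiv:2611.30435, 2026.
\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{JL} I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104, 2009.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. \emph{Amer. J. Math.} 121, 1999.
\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem{LZ} Y. Luo and A. R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Ann. Statist.} 50, 2022.
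\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.
\end{thebibliography}

\end{document}
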